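# The Limits of One-Round Persuasion Mechanisms When Types Are Correlated with Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller privately observes the quality $q$ of an item, and buyer $i$ values it at $\alpha(q)t_i$. Fan and Shen showed that if types are independent of quality, the seller needs only a one-round mechanism, which asks one buyer to buy at a price determined by his own report.

We determine how much these mechanisms can lose when types are independent only conditional on the quality. The quality takes $K$ values, types have finite support, and the seller has no value for the item. The benchmark announces the quality and runs Myerson's auction. As the number $n$ of buyers grows, the worst-case loss factor tends to exactly $K$, and to $K/d$ if each report may carry $d\le K$ prices. When $\alpha$ is constant, the factor is $\min\{n,K^{1/3}\}$ up to a factor $O(\log K)$, and it is $(1+o(1))\ln K$ for one buyer. As a consequence, for some correlated private values, the second-price auction earns $\Omega(n)$ times the revenue of every equilibrium of every winner-pays-bid mechanism.

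## 1 Introduction

With independent private values, the payment format of an auction does not matter. The optimal auction of Myerson (1981) can charge the winner a threshold set by the other bids, or a price that depends on his bid alone. The revenue is the same.

Fan and Shen (2024) extend this principle to a seller who privately observes the quality of her item. They prove that any interactive protocol can be replaced, at no loss, by a *one-round mechanism*. The buyers report their types, at most one of them is asked to buy, and his price depends only on his report. They then find the best such mechanism in closed form. Both results assume that types are independent of quality.

That assumption fails whenever different qualities attract different customers. A type then carries a belief as well as a taste. Simple mechanisms should not be expected to remain exactly optimal, because side bets can exploit correlation (Crémer and McLean, 1988). A more modest hope is that one-round mechanisms keep up with *full disclosure*, where the seller announces the quality and runs Myerson's auction. Full disclosure uses no side bets, and under independence it earns exactly as much as the Fan–Shen mechanism.

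This paper shows that the hope fails and measures by how much.

### 1.1 Our Results

We study the worst-case ratio between full disclosure and the best one-round mechanism. There are $K$ qualities and $n$ buyers with finitely supported types that are independent given the quality. The seller has no value for the item.

| Values | Buyers | Lower bound | Upper bound | Result |
|---|---|---|---|---|
| $\alpha(q)t_i$ | $n$ | $K/(1+K/n)$ | $K$ | Theorem 1 |
| $t_i$ | $1$ | $\ln K-O(\ln\ln K)$ | $1+\ln K$ | Theorem 2 |
| $t_i$ | $n$ | $\Omega(\min\{n,K^{1/3}\})$ | $O(\min\{n,K^{1/3}\}\log K)$ | Theorem 3 |

The upper bound $K$ comes from trading at a single quality and keeping the item otherwise. With many buyers, no one-round mechanism has a better guarantee. Allowing $d$ prices per report improves the ratio only to $K/d$.

The lower bounds use conditionally i.i.d. buyers. They hold against mechanisms that randomize, treat buyers asymmetrically, withhold the item or charge negative prices. The third also separates the second-price auction from all winner-pays-bid mechanisms by a factor $\Omega(n)$ (Proposition 1).

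### 1.2 Related work

The linkage principle of Milgrom and Weber (1982) ranks the second-price auction above the first-price auction for symmetric affiliated bidders. It compares fixed formats, whereas we optimize over every allocation rule. For independent values, Hartline, Hoy and Taggart (2014) give constant-factor revenue guarantees for first-price auctions with reserves under regularity. We know of no earlier unbounded lower bound against the best winner-pays-bid mechanism in the single-item, quasilinear, known-prior setting.

The closest model is that of Fu, Liaw, Lu and Tang (2018), whose seller has a private signal correlated with the buyer's value. They show that concealing the signal can earn unboundedly more than disclosing it. The mechanism in their Example 2 is a one-round mechanism in our sense. We bound the opposite ratio, so neither class approximates the other within a constant. Babaioff, Kleinberg and Paes Leme (2012) show that correlation also limits one-round protocols for selling information.

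Several of our tools are borrowed. Types with rapidly increasing values and decreasing probabilities appear in Briest et al. (2015) and Hart and Nisan (2019). Our upper bounds use the price-scaling argument of Chawla, Teng and Tzamos (2019), the sequential rounding of Alaei (2014), and the price player of Arrow and Debreu (1954). We prove the versions that we need.

## 2 Preliminaries

A seller has one item and privately observes its quality $q\in[K]=\{1,\dots,K\}$, where $K\ge2$ and $\Pr[q=k]=g_k>0$. Except in Section 7.2, her value for the item is zero.

Each of $n$ risk-neutral buyers observes only his own type $t_i\ge0$ and values the item at $\alpha(q)t_i$, where $\alpha>0$. Types have finite supports and are independent conditional on $q$. We write
$$P_i(t,k)=\Pr[t_i=t,\ q=k],\qquad P_i(t,A)=\sum_{k\in A}P_i(t,k).$$
An instance has *private values* if $\alpha\equiv1$. In that case the quality matters only as information about demand.

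We ask two questions.

1. How much revenue is lost when the price depends only on the buyer's report?
2. How much of that loss remains with private values?

## 3 Mechanism Space

**Definition 1 ($d$-price one-round mechanism).** For each buyer $i$ and report $t$, the seller commits to prices $p_i^1(t),\dots,p_i^d(t)\in\mathbb R$. The game proceeds as follows.

1. The buyers privately report their types.
2. By a committed randomized rule that depends on $q$ and all reports, the seller keeps the item or selects a buyer $i$ and an offer $\ell\in[d]$.
3. The selected buyer learns $\ell$ and either buys at that price or declines.

For $d=1$ this is Definition 3 of Fan and Shen (2024).

Let $m_k$ be the optimal revenue from bidders with values $t_1,\dots,t_n$ drawn from their laws given $q=k$. It is attained by a dominant-strategy truthful, ex post individually rational auction in which only the winner pays. For one buyer, a posted price is optimal, also when the seller has a cost (Myerson, 1981; see Elkind, 2007, for finite supports).

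**Definition 2 (Full disclosure).** The seller announces $q$ and runs this auction, with payments scaled by $\alpha(q)$. Her revenue is $\mathrm{FD}=\sum_k g_k\alpha(k)m_k$.

Full disclosure also asks only one buyer to buy. The loss that we study therefore comes from the restriction on prices.

## 4 Problem Formulation

Let $x_{ik}^\ell(t)$ be the probability that buyer $i$ receives offer $\ell$ when $q=k$, he reports $t$, and the others are truthful. By conditional independence, it does not depend on his true type. If type $t$ reports $t'$ and accepts offer $\ell$, his utility from that offer, weighted by the probability of his type, is
$$W_i^\ell(t';t)=\sum_k P_i(t,k)\,x_{ik}^\ell(t')\,\bigl(\alpha(k)t-p_i^\ell(t')\bigr).$$

**Incentive constraints.** Reporting truthfully and accepting every offer must be optimal:
$$\sum_\ell W_i^\ell(t;t)\ \ge\ \sum_\ell \max\{W_i^\ell(t';t),0\}\qquad\text{for all } i,t,t'. \tag{IC}$$
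Taking $t'=t$ gives *obedience*: $W_i^\ell(t;t)\ge0$ for every $\ell$.

**Objective.** Let $\mathrm{OR}_d$ be the supremum of expected revenue subject to (IC), and let $\mathrm{OR}=\mathrm{OR}_1$. Define $\Gamma_d(n,K)$ as the supremum of $\mathrm{FD}/\mathrm{OR}_d$ over instances with $\mathrm{FD}>0$. Define $\Gamma^{\rm pv}(n,K)$ in the same way for $d=1$ and private values.

## 5 The Worst-Case Loss

**Theorem 1.** *For all $n\ge1$ and $1\le d\le K$,*
$$\frac{K}{d+K/n}\ \le\ \Gamma_d(n,K)\ \le\ \frac Kd .$$
*The lower bound holds with conditionally i.i.d. buyers. In particular, $\sup_n\Gamma_d(n,K)=K/d$.*

The lower bound combines two forces. Information rents limit the revenue from a chain of rare high types to the value received by the top type. A single price cannot give that type the item at many qualities, because it is a bargain at all but the lowest of them. Common low types, who know the quality, would claim the bargain.

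### 5.1 A Hard Instance

Fix $\varepsilon\in(0,1/4)$ and set
$$T=n/\varepsilon^2,\qquad M=T^{K+1},\qquad \alpha(k)=M^k,\qquad g_k=(MT)^{-k}/Z,$$
where $Z$ normalizes. Given $q=k$, each buyer independently has

- the *high type* $T^j$ with probability $\frac{\varepsilon}{n}T^{k-j}$, for $j=k,\dots,K$;
- the *low type* $c_k=\frac\varepsilon nT^k=T^{k-1}/\varepsilon$ with the remaining probability, which is at least $1-2\varepsilon$.

All these types are distinct, so type $c_k$ knows that $q=k$.

Fix a mechanism satisfying (IC) and a buyer, whose index we drop. We have $P(T^j,k)=\frac{\varepsilon}{nZ}M^{-k}T^{-j}$ for $k\le j$, and $P(T^j,k)=0$ otherwise. In units of $\varepsilon/(nZ)$, the value received and the payment made by type $T^j$ are
$$G_j=\sum_\ell\sum_{k\le j}x_k^\ell(T^j),\qquad R_j=\sum_\ell\sum_{k\le j}x_k^\ell(T^j)\frac{p^\ell(T^j)}{M^kT^j}.$$
His utility $U_j=G_j-R_j$ is nonnegative, so $R_j\le G_j\le K$.

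**Lemma 1.** $\sum_jR_j\le G_K+K^2/T$.

*Proof.* Let type $T^{j+1}$ report $T^j$ and accept the offers that type $T^j$ receives with positive probability. By obedience, their prices are at most $M^jT^j$. His utility at quality $j+1$ is therefore nonnegative. At qualities $k\le j$ he obtains $G_j-R_j/T$ in total. Hence $U_{j+1}\ge G_j-K/T$, and
$$\sum_jR_j=G_K-U_1+\sum_{j<K}(G_j-U_{j+1})\le G_K+K^2/T.\qquad\square$$

Let $\xi_k\in[0,1]$ be the probability that report $T^K$ receives an offer priced at most $M^k$ when $q=k$.

**Lemma 2.** $G_K\le d+K^2/T+\sum_k\xi_k$.

*Proof.* Consider one offer to type $T^K$, with price $p$ and probabilities $x_k$. Qualities with $p\le M^k$ are counted in $\sum_k\xi_k$. At most one quality satisfies $M^k<p\le M^{k+1}$, and it contributes at most 1.

If any quality remains, then $p>0$, and each remaining quality has $p/(M^kT^K)>T$. Obedience gives $\sum_kx_k\,p/(M^kT^K)\le\sum_kx_k\le K$. So the remaining qualities contribute at most $K/T$. Summing over the $d\le K$ offers proves the lemma. $\square$

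### 5.2 Deriving the Bounds

*Proof of Theorem 1.* For the lower bound, restore the buyer index and write $\xi_{ik}$. Type $c_k$ can report $T^K$ and accept only prices at most $M^k\le\varepsilon M^kc_k$. His utility is therefore at least $(1-\varepsilon)M^kc_k\xi_{ik}$.

There is only one item, so given $q=k$ the low types together receive value at most $M^kc_k$. Payment is value minus utility. Their expected total payment given $q=k$ is thus at most
$$M^kc_k\Bigl(1-(1-3\varepsilon)\sum_i\xi_{ik}\Bigr). \tag{1}$$
Since $Zg_kM^kc_k=\varepsilon/n$, Lemmas 1 and 2 show that $Z$ times the revenue is at most
$$\frac\varepsilon n\sum_i\Bigl(d+\frac{2K^2}T+\sum_k\xi_{ik}\Bigr)+\frac\varepsilon n\sum_k\Bigl(1-(1-3\varepsilon)\sum_i\xi_{ik}\Bigr)
\le\varepsilon\Bigl(d+\frac Kn+\frac{2K^2}T+3\varepsilon K\Bigr).$$
Announcing $q=k$ and posting the price $M^kT^k$ sells with probability at least $1-e^{-\varepsilon}$. Hence $Z\cdot\mathrm{FD}\ge K(1-e^{-\varepsilon})$. Letting $\varepsilon\to0$ proves the lower bound.

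For the upper bound, trade only at the $d$ qualities with the largest $g_k\alpha(k)m_k$, and assign one offer to each. At such a quality, select the winner of Myerson's auction. Charge his interim payment divided by his interim winning probability, both conditional on that quality. Truthful reporting maximizes each $W_i^\ell(\cdot\,;t)$ separately and makes it nonnegative. So (IC) holds, and the revenue is at least $(d/K)\,\mathrm{FD}$. $\square$

## 6 Private Values

The instance above uses a rapidly growing $\alpha$. This section shows that the loss is smaller, but still unbounded, when $\alpha\equiv1$. Here $d=1$.

**Theorem 2.** $\ln K-O(\ln\ln K)\le\Gamma^{\rm pv}(1,K)\le1+\ln K$*, where the lower bound is as $K\to\infty$.*

**Theorem 3.** *Let $\mu=\min\{n,K^{1/3}\}$. Then $\Gamma^{\rm pv}(n,K)=O(\mu\log K)$. If $\mu\ge5$, there is a private-value instance with conditionally i.i.d. buyers in which the second-price auction without reserve earns at least $(\mu/45)\,\mathrm{OR}$. In particular, $\Gamma^{\rm pv}(n,K)\ge\mu/45$.*

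Competition thus turns a logarithmic loss into a polynomial one. Below we prove the upper bound for one buyer and the lower bound for many. The other two bounds are proved in the appendix.

### 6.1 One Buyer

*Proof of the upper bound in Theorem 2.* Order the qualities so that their monopoly prices satisfy $\rho_1\le\dots\le\rho_K$. For $\lambda>0$, consider the menu whose option $j$ sells at price $\lambda\rho_j$ exactly when $q\le j$. Giving each type his favorite option, or nothing, is a one-round mechanism. The buyer's expected utility is
$$u(\lambda)=\sum_tu_t(\lambda),\qquad u_t(\lambda)=\max\Bigl\{0,\ \max_jP(t,[j])(t-\lambda\rho_j)\Bigr\}.$$
This function is piecewise linear, and the revenue equals $-\lambda u'(\lambda)$ at all but finitely many $\lambda$. Integrating gives $u(1/K)-u(1)\le\mathrm{OR}\cdot\ln K$.

If $t<\rho_1$, then $u_t(1/K)-u_t(1)\ge0$. Otherwise, let $j$ be the last index with $\rho_j\le t$. Then
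$$u_t(1)\le\sum_{k\le j}P(t,k)(t-\rho_k),\qquad u_t(1/K)\ge P(t,[j])(t-\rho_j/K).$$
Subtracting and summing over $t$ gives
$$u(1/K)-u(1)\ge\mathrm{FD}-\frac1K\sum_j\rho_j\Pr[t\ge\rho_j]\ge\mathrm{FD}-\mathrm{OR}.$$
The last step holds because posting $\rho_j$ at all qualities is a one-round mechanism. $\square$

### 6.2 Ladder Types

Both lower bounds use the following types. Fix $\beta\in(0,1)$, $T\ge4$, and a finite set $Y\subset[1,\infty)$ with weights $w(y)>0$. Let $B\subseteq[K]$ contain each quality independently with probability $\beta$, and put $B_j=B\cap[j-1]$.

A *ladder type* is a triple $\theta=(j,C,y)$ with *level* $j\in[K]$, $C\subseteq[j-1]$ and $y\in Y$. We identify the triples of level $j$ with distinct values in $[T^j,T^j+1]$. For a constant $\kappa>0$, their probabilities are
$$P(\theta,k)=\kappa\,w(y)\,T^{-j}\Pr[B_j=C]\,\bigl(\mathbf 1[k=j]+y\,\mathbf 1[k\in C]\bigr).$$
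The seller would like to charge such a type about $T^j$ at quality $j$. However, he also finds the qualities in $C$ likely, and at those qualities he can profit by imitating lower levels.

Fix a mechanism satisfying (IC) and a buyer. If report $\theta=(j,C,y)$ receives probabilities $x_k(\theta)$ and price $p(\theta)$, define
$$a_\theta=x_j(\theta),\qquad z_\theta=\sum_{k\in C}x_k(\theta),\qquad s_\theta=a_\theta+yz_\theta,$$
$$\phi_\theta=p(\theta)/T^j,\qquad R_\theta=\phi_\theta s_\theta,\qquad U_\theta=s_\theta-R_\theta .$$
The revenue from this buyer's ladder types is
$$\kappa\sum_j\sum_yw(y)\,\mathbf E\,R_{(j,B_j,y)}. \tag{2}$$
Put $\varepsilon=3K\max Y/T$. In units of $\kappa w(y)\Pr[B_j=C]$, the true utility of $\theta$ lies in $[U_\theta,U_\theta+\varepsilon/3]$.

**Lemma 3.** *There are nonnegative functions $h_j,\Delta_j,\Lambda_j$ of $B$, with*
$$\sum_j\mathbf E\Delta_j\le\beta K,\qquad\sum_j\mathbf E\Lambda_j\le1/\beta,$$
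*such that every $\theta=(j,B_j,y)$ satisfies*
$$U_\theta\ge yh_j-\varepsilon,\qquad z_\theta\le h_j+\Delta_j,\qquad a_\theta\le h_j+\Lambda_j .$$
*Consequently,*
$$R_\theta\le a_\theta+y\Delta_j+\varepsilon. \tag{3}$$

*Proof.* Call $\theta$ *active* if $s_\theta>0$. For $j\le K+1$, let $h_j$ be the maximum of $\sum_{k\in B_j}x_k(\theta')$ over active types $\theta'$ of level below $j$. Empty maxima are zero.

By obedience, such a type $\theta'$ has price at most $2T^{j-1}$. Imitating the maximizer gives $\theta$ utility at least $(1-2/T)yh_j\ge yh_j-2\varepsilon/3$. This proves the bound on $U_\theta$.

We have $0=h_1\le\dots\le h_{K+1}\le|B|$. Put $\Delta_j=h_{j+1}-h_j$, so that $\sum_j\mathbf E\Delta_j\le\beta K$. If $\theta$ is active, then $z_\theta\le h_{j+1}$ by definition. Otherwise $z_\theta=0$.

Let $X_j$ be the largest $a_\theta$ over all types of level $j$. This number does not depend on $B$. Put
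$$X_j^*=\max_{k\in B_j}X_k,\qquad \Lambda_j=\max\{X_j-X_j^*,0\}.$$
Since $X_j^*\le h_j$, we have $a_\theta\le h_j+\Lambda_j$. The variable $\Lambda_j$ is independent of the event $j\in B$. Hence
$$\beta\sum_j\mathbf E\Lambda_j=\mathbf E\sum_{j\in B}\Lambda_j=\mathbf E\max_{j\in B}X_j\le1.$$
Finally, (3) follows from $R_\theta=a_\theta+yz_\theta-U_\theta$. $\square$

### 6.3 Many Buyers

*Proof of the lower bound in Theorem 3.* Take
$$Y=\{\mu\},\quad w(\mu)=1,\quad\beta=(\mu K)^{-1/2},\quad T=9\mu K^2,\quad g_k=T^{-k}/Z,\quad\kappa=1/(nZ),$$
where $Z$ normalizes. Then $3\varepsilon K=1$.

Given $q=k$, the ladder types of level $k$ have total probability $1/n$, and the higher levels have total probability at most $1/n$. Give the remaining probability, which is at least $1/2$, to the low type $c_k=4T^k/\mu$. This value differs from all other types, so type $c_k$ knows that $q=k$.

Fix a mechanism and a buyer $i$. Call a ladder type *cheap* if $\phi_\theta\le2/\mu$. Let $\xi_{ij}$ be the largest $a_\theta$ among cheap types of level $j$, or zero if there are none.

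Consider $\theta=(j,B_j,\mu)$. If it is cheap, (3) gives $R_\theta\le\xi_{ij}+\mu\Delta_j+\varepsilon$. Otherwise $s_\theta\ge U_\theta\ge\mu h_j-\varepsilon$, so $R_\theta\ge2s_\theta/\mu\ge2h_j-\varepsilon$. Together with (3), this gives
$$R_\theta=2R_\theta-R_\theta\le2(a_\theta-h_j)+2\mu\Delta_j+3\varepsilon\le2\Lambda_j+2\mu\Delta_j+3\varepsilon .$$
By (2) and Lemma 3, $Z$ times the revenue from all buyers' ladder types is at most
$$\frac1n\sum_{i,k}\xi_{ik}+\frac2\beta+2\mu\beta K+1=\frac1n\sum_{i,k}\xi_{ik}+4\sqrt{\mu K}+1. \tag{4}$$

A cheap type of level $k$ has price at most $c_k/2$. By imitating one, type $c_k$ of buyer $i$ secures utility $\xi_{ik}c_k/2$. Given $q=k$, the low types together receive value at most $c_k$. They therefore pay at most $c_k(1-\frac14\sum_i\xi_{ik})$ in expectation. So $Z$ times the revenue from low types is at most
$$\frac{4K}\mu-\frac1\mu\sum_{i,k}\xi_{ik}. \tag{5}$$
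Adding (4) and (5), and using $\mu\le n$ and $\mu^3\le K$, gives $Z\cdot\mathrm{OR}\le9K/\mu$.

Given $q=k$, at least two buyers have value at least $T^k$ with probability at least
$$1-(1-1/n)^n-(1-1/n)^{n-1}\ge1-e^{-1}-(4/5)^4>1/5.$$
The second-price auction therefore earns at least $K/(5Z)$. Full disclosure earns at least as much, since it is optimal at each quality. $\square$

## 7 Discussions

### 7.1 Connection with First-Price Auctions

Theorem 3 has a consequence for ordinary auctions, where the seller has no private information. In a *winner-pays-bid mechanism*, the bidders simultaneously either abstain or send a message that carries a price. An arbitrary randomized rule selects at most one winner. He pays the price on his message, and nobody else pays. The class includes first-price auctions with any public, secret or personalized reserves.

**Proposition 1.** *For every $n\ge5$, there is an exchangeable, finitely supported distribution of $n$ private values with the following property. Truthful bidding in the second-price auction earns at least $n/45$ times the revenue of any pure or mixed Bayes–Nash equilibrium of any winner-pays-bid mechanism.*

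*Proof.* Use the instance of Section 6.3 with $K=n^3$, treating $q$ as unobserved. In an equilibrium, each message of bidder $i$ determines a price and a winning probability at each quality. Neither depends on his type.

Draw one message for each ladder type from its equilibrium strategy. Almost surely these messages are best responses, so they satisfy (IC) among the ladder types. Each low type's equilibrium utility is also at least what any of them would give him. These are the only incentive properties used in (4) and (5). Add the two bounds and average over the draw. $\square$

### 7.2 A Seller Who Values the Item

Fan and Shen allow the seller a value $r(q)$ for the item. If we measure her gain over keeping it, this value can take the place of competition.

**Proposition 2.** *With one buyer and a suitable $r$, the gain from full disclosure can exceed that of every $d$-price one-round mechanism by a factor arbitrarily close to $K/d$.*

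*Proof.* Use Section 5.1 with $n=1$ and $r(k)=M^kc_k$. A sale to a low type now creates no surplus. So (1), without its leading 1, bounds the gain from that type. The gain from high types is at most their payment. The total gain is thus at most $\varepsilon(d+2K^2/T+3\varepsilon K)/Z$. Announcing $k$ and posting $M^kT^k$ gains at least $\varepsilon(1-\varepsilon)K/Z$. Let $\varepsilon\to0$. $\square$

## 8 Conclusion

The optimality of one-round mechanisms does not extend, even approximately, to types that are correlated with quality. With many buyers, a constant fraction of the full-disclosure revenue can require $\Omega(K)$ prices per report. With private values, the worst-case loss is logarithmic for one buyer and has exponent $1/3$ for many.

Three questions remain. Theorem 3 leaves a factor $\log K$ open. Theorem 1 does not determine the ratio when $n$ is much smaller than $K/d$. Finally, our instances use strong dependence and widely separated values, so they do not settle the loss under affiliation or weak dependence.

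## Appendix A: Omitted Proofs in Section 6

### A.1 Proof of the Lower Bound in Theorem 2

Let $K$ be large and set
$$N=\lceil\ln K\rceil,\qquad L=\lfloor(N-1)\ln(K/N^5)\rfloor,\qquad\beta=L/K.$$
Let $Y=\{y_0,\dots,y_L\}$ with $y_i=N(1-1/N)^{-i}$. Then
$$y_i-y_{i-1}=y_i/N,\qquad\sum_{i\ge1}1/y_i\le1,\qquad L\le N^2,\qquad y_L\le K/N^4.$$
Set $w(y_0)=N$ and $w(y_i)=1$ for $i\ge1$. The buyer has only ladder types, and $\kappa$ normalizes their joint law with $q$. Posting $T^k$ at quality $k$ shows that $\mathrm{FD}\ge\kappa K(N+L)$.

Fix a mechanism, a level $j$ and a set $B$. Use the subscript $i$ for type $(j,B_j,y_i)$, and drop $j$ from $h_j,\Delta_j,\Lambda_j$. We bound the two parts of $R_i=\phi_iy_iz_i+\phi_ia_i$ separately.

**The first part.** Put $V_i=U_i-y_i(h+\Delta)$. Type $i-1$ can imitate type $i$, so
$$U_{i-1}+\varepsilon\ge(1-\phi_i)(a_i+y_{i-1}z_i)=U_i-(1-\phi_i)y_iz_i/N.$$
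Since $z_i\le h+\Delta$, this gives $V_{i-1}-V_i\ge\phi_iy_iz_i/N-\varepsilon$. Lemma 3 also gives $V_0\le1-R_0$ and $V_L\ge-y_L\Delta-\varepsilon$. Summing over $i$,
$$NR_0+\sum_{i\ge1}\phi_iy_iz_i\le N\bigl(1+y_L\Delta+(L+1)\varepsilon\bigr). \tag{6}$$

**The second part.** Suppose $\phi_ia_i>0$. Then $0<\phi_i\le2$ by obedience, and $s_i\ge U_i\ge y_ih-\varepsilon$. By (3),
$$\phi_i(y_ih-\varepsilon)\le R_i\le1+y_i\Delta+\varepsilon.$$
Hence $\phi_ih\le1/y_i+\Delta+3\varepsilon$. Using $a_i\le h+\Lambda$, we obtain
$$\phi_ia_i\le1/y_i+\Delta+2\Lambda+3\varepsilon. \tag{7}$$
This inequality is trivial when $\phi_ia_i\le0$.

Add (7) for $i=1,\dots,L$ to (6), sum over $j$, and take expectations. By (2) and Lemma 3,
$$\mathrm{OR}/\kappa\le K(N+1)+(Ny_L+L)\beta K+2L/\beta+K\bigl(N(L+1)+3L\bigr)\varepsilon .$$
The second term is at most $K/N+N^4\le K$. The third equals $2K$. The fourth is at most $K$ once $T$ is large enough. Therefore
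$$\frac{\mathrm{FD}}{\mathrm{OR}}\ge\frac{N+L}{N+5}\ge\ln K-5\ln\ln K-O(1).\qquad\square$$

### A.2 Proof of the Upper Bound in Theorem 3

The revenue $m_k$ is at most the sum of the buyers' monopoly revenues at quality $k$. Serving only the best buyer and applying Theorem 2 gives $\mathrm{FD}\le n(1+\ln K)\,\mathrm{OR}$.

It remains to prove $\mathrm{FD}=O(K^{1/3}\log K)\,\mathrm{OR}$. We never trade at qualities with $m_k=0$ and omit them throughout.

A *menu* for buyer $i$ assigns to each type a vector $x_i(t)\in[0,1]^K$ and a price, subject to (IC). Its *load* at $k$ is $\mathbf E[x_{ik}(t_i)\mid q=k]$.

**Lemma 4.** *Suppose the buyers' menus have total load at most $C$ at every quality. Then $\mathrm{OR}$ is at least $1/(1+C)$ times their total revenue.*

*Proof.* Put $c=1/(1+C)$ and visit the buyers in order. Let $e_{ik}$ be the probability, given $q=k$, that nobody before $i$ is selected. If buyer $i$ is reached, select him with probability $c\,x_{ik}(t_i)/e_{ik}$. By induction, $e_{ik}\ge1-cC=c$, so this is a valid probability. By conditional independence, buyer $i$ faces his menu with all probabilities multiplied by $c$. This preserves (IC). $\square$

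Let $\rho_{ik}$ maximize $\rho\Pr[t_i\ge\rho\mid q=k]$ over $\rho\ge m_k/2$. Call type $t$ of buyer $i$ *critical for $k$* if $\rho_{ik}\le t<2\rho_{ik}$.

**Lemma 5.** *For every $k$,*
$$\sum_i\rho_{ik}\Pr[t_i\text{ is critical for }k\mid q=k]\ge m_k/4, \tag{8}$$
$$\sum_i\rho_{ik}\Pr[t_i\ge\rho_{ik}\ge2m_q]\le2\,\mathrm{OR}. \tag{9}$$

*Proof.* Charge the seller a cost of $m_k/2$ per sale in the optimal auction for quality $k$. Her profit is at least $m_k/2$. Buyer $i$ contributes at most the monopoly profit with this cost, which is at most $\rho_{ik}\Pr[t_i\ge\rho_{ik}\mid q=k]$. By the choice of $\rho_{ik}$, at most half of this probability lies on $t_i\ge2\rho_{ik}$. This proves (8).

For (9), offer buyer $i$ the price $\rho_{ik}$ at every quality $l$ with $2m_l\le\rho_{ik}$. These menus earn the left side of (9). Given $q=l$, posting $2m_l$ to all buyers sells with probability at most $1/2$. Conditional independence then gives $\sum_i\Pr[t_i\ge2m_l\mid q=l]\le\ln2$. Apply Lemma 4 with $C=1$. $\square$

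**Step 1: Random menus.** Let $\lambda_0$ be the power of two in $(K^{-1/3}/4,\ K^{-1/3}/2]$. Let $J=O(\log K)$ be the size of the grid $\{\lambda_0,2\lambda_0,\dots,8\}$, and put $\eta=\min\{1,JK^{-1/3}\}$.

Independently for each buyer $i$, draw a uniform scale $\lambda$ from the grid, and a set $S$ that contains each quality independently with probability $\eta$. Given price floors $b_k\ge0$, the buyer may choose any $A\subseteq S$. He then buys exactly when $q\in A$, at the single price
$$p_\lambda(A)=\max_{k\in A}\max\{\lambda\rho_{ik},b_k\},\qquad p_\lambda(\emptyset)=0.$$
Type $t$ maximizes $P_i(t,A)(t-p_\lambda(A))$. We restrict him to qualities with $P_i(t,k)>0$, which does not lower his maximum. For given mixed choices, let $D_k$ be the expected total load at $k$.

We claim that there are floors and optimal mixed choices such that $D_k\le1$, with equality whenever $b_k>0$. Let $\bar t$ be the largest type. Add a player who chooses $b\in[0,\bar t+1]^K$ to maximize $\sum_kb_k(D_k-1)$. Treat each tuple $(i,t,S,\lambda)$ as a further player. All payoffs are continuous, and each is linear in its player's own strategy. Kakutani's theorem therefore gives an equilibrium.

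If $D_k>1$ in this equilibrium, then $b_k=\bar t+1$. Nobody would then choose a set containing $k$, a contradiction. If $D_k<1$, then $b_k=0$. This proves the claim. Fix the equilibrium, and let $V$ be the expected total revenue of its menus.

**Step 2: Rounding.** Independently for each buyer, draw $S$, $\lambda$ and a choice for every type. This yields deterministic menus whose loads lie in $[0,1]$ and are independent across buyers.

At any quality, the total load $D$ of any group of buyers has mean at most 1, so $\mathbf Ee^D\le e^{e-1}$. Hence $\Pr[D>\ln K+3]\le1/(2K)$.

Call a draw *bad* if some total load exceeds $\ln K+4$. In a bad draw, for every $i$, the buyers other than $i$ have load above $\ln K+3$ at some quality. That event has probability at most $1/2$ and is independent of the nonnegative revenue from buyer $i$. So bad draws contribute at most $V/2$ to the expected revenue, and some good draw earns at least $V/2$. By Lemma 4,
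$$V\le2(\ln K+5)\,\mathrm{OR}. \tag{10}$$

**Step 3: Qualities with high floors.** Call $k$ *slack* if $b_k\le\lambda_0m_k/2$. Any other quality has $D_k=1$, and every sale there is at a price of at least $b_k$. Therefore
$$\sum_{k\text{ not slack}}g_km_k\le2V/\lambda_0. \tag{11}$$

**Step 4: Slack qualities.** Fix $i$, $t$, $S$ and an optimal choice at each scale. Let $u(\lambda)$ and $\mathrm{pay}(\lambda)$ be the resulting utility and payment, weighted by $P_i(t,\cdot)$. Doubling $\lambda$ at most doubles any price, so $u(\lambda)-u(2\lambda)\le\mathrm{pay}(\lambda)$. Thus
$$u(\lambda_0)-u(8)\le\sum_{\lambda<8}\mathrm{pay}(\lambda). \tag{12}$$

Let $H$ be the set of slack $k\in S$ for which $t$ is critical. Then $p_{\lambda_0}(H)\le\lambda_0t\le t/2$. Let $A$ be the choice at scale 8, and let $p=p_8(A)$. Every $l\in A$ satisfies $t\ge8\rho_{il}\ge4m_l$. Hence
$$l\ne k\quad\text{and}\quad2m_l\le\rho_{ik}\qquad\text{for all }k\in H,\ l\in A. \tag{13}$$
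We claim that
$$\tfrac t2P_i(t,H)\le\sum_\lambda\mathrm{pay}(\lambda)+\lambda_0\,t\,P_i(t,A)\,\mathbf 1[H\ne\emptyset]. \tag{14}$$
This is trivial if $H$ is empty. Otherwise there are two cases.

- If $p>t/2$, then $u(8)\le\mathrm{pay}(8)$. Choosing $H$ shows that $u(\lambda_0)\ge\frac t2P_i(t,H)$.
- If $p\le t/2$, then $A\cup H$ costs at most $\max\{p,\lambda_0t\}\le t/2$ at scale $\lambda_0$. The two sets are disjoint, so $u(\lambda_0)\ge\frac t2P_i(t,H)+u(8)-\lambda_0tP_i(t,A)$.

In both cases, (12) gives (14).

Now take expectations in (14) and sum over $i$ and $t$. By (8), the left side is at least $\frac\eta8\sum_{k\text{ slack}}g_km_k$. The payments sum to $JV$. Two distinct qualities both lie in $S$ with probability $\eta^2$. By (13) and (9), the last term therefore sums to at most
$$2\lambda_0\eta^2\sum_k\sum_i\rho_{ik}\Pr[t_i\ge\rho_{ik}\ge2m_q]\le4\lambda_0\eta^2K\cdot\mathrm{OR}.$$
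Combining these estimates with (11) gives
$$\mathrm{FD}\le\Bigl(\frac2{\lambda_0}+\frac{8J}\eta\Bigr)V+32\lambda_0\eta K\cdot\mathrm{OR}.$$
The coefficient of $V$ is $O(K^{1/3})$, and $\lambda_0\eta K=O(K^{1/3}\log K)$. Substituting (10) completes the proof. $\square$
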